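\documentclass[11pt]{article}
\usepackage{a4,amsfonts,amssymb,amsmath}

\def\beginpf{\noindent{\bf Proof:\quad}}
\def\endpf{\hfill\rule{2.2mm}{2.2mm}\vspace{1ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\FF{\mathcal F}
\def\BB{\mathcal B}
\def\Car{\mathcal C}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Controllability by $L^p$ inputs for diagonal systems with symmetric spectrum: the critical angle $\pi/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact controllability on the infinite time interval by scalar inputs in $L^p$, $1<p\le\infty$, is characterised by a Carleson condition for diagonal systems on $\ell^q$ whose eigenvalues form a conjugation-symmetric Blaschke sequence within an angle $\pi/6$ of the negative axis. The condition is explicit, needs no separation of the eigenvalues, and extends to a class of weights containing the Muckenhoupt and Zen weights. The angle $\pi/6$ is then shown to be sharp: if $p\ne2$ and $q>\min(p,2)$, the criterion fails in every wider sector.
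\end{abstract}

{\bf Subject Classification.} 30E05, 44A10, 47D06, 93B05, 93B28.

\section{Introduction}

This note asks whether a Carleson condition can decide the exact controllability of an analytic diagonal system by $L^p$ inputs. The question is suggested by the paper \cite{jpp} of Jacob, Partington and Pott. For eigenvalues in a sector, they characterise admissibility with inputs in $L^p$ and states in $\ell^q$, and the opening of the sector plays no part. They treat controllability only in Hilbert spaces, where it reduces to interpolation in $H^2$.

For controllability the opening turns out to matter. Consider Blaschke sequences of eigenvalues that are symmetric about the real axis, as the spectrum of a real operator is. Up to the half-angle $\pi/6$ we obtain a Carleson criterion for all $1<p\le\infty$ and $1\le q<\infty$, and for a large class of weights. Beyond this angle the criterion is false whenever $p\ne2$ and $q>\min(p,2)$, even when it is expressed through the exact cost of controlling each single mode.

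Section \ref{sec:2} introduces the input spaces, recalls what is known, and formulates the criterion. In Section \ref{sec:3} we prove a weighted interpolation theorem for Laplace transforms and deduce the characterisation (Theorem \ref{thm:control}). Section \ref{sec:4} contains the counterexamples (Theorem \ref{thm:sharp}).

\section{Controllability for diagonal semigroups}\label{sec:2}

Throughout, $1<p\le\infty$ and $1\le q<\infty$, with conjugate exponents $p'$ and $q'$. Consider the system
\begin{equation}\label{eq:sys}
\frac{dx(t)}{dt}=Ax(t)+Bu(t),\qquad t\ge0,
\end{equation}
on $\ell^q$, where $A$ is diagonal with eigenvalues $-z_k$, the input is scalar, and $B$ is given by a sequence $(b_k)$ of nonzero numbers. We assume that $\Lambda=(z_k)$ is a finite or infinite Blaschke sequence of distinct points of the right half-plane $\CC_+$, and write
\[
e_k(t)=e^{-z_kt},\qquad b_{\infty,k}=\prod_{j\ne k}\left|\frac{z_k-z_j}{z_k+\overline{z_j}}\right|,\qquad
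\Sigma_\theta=\{z\ne0:|\arg z|\le\theta\}.
\]
We call $\Lambda$ {\em symmetric} if it is invariant under complex conjugation.

Given a measurable weight $v:(0,\infty)\to(0,\infty)$, let $Z$ be the space of inputs with norm $\|u\|_Z=\|uv\|_{L^p(0,\infty)}$. Under the pairing $\int uf\,dt$ it is the dual of
\[
Z'=L^{p'}(\sigma),\qquad d\sigma=v^{-p'}dt.
\]
We say that $v$ is {\em regular} if there is a constant $C_v$ such that
\begin{itemize}
\item[(V1)] $\sigma(I')\le C_v\sigma(I)<\infty$ for bounded intervals $I\subset I'\subset(0,\infty)$ with $|I'|\le2|I|$;
\item[(V2)] $\|\chi_I\|_Z\,\sigma(I)^{1/p'}\le C_v|I|$ for intervals $I=(a,b)$ with $0<a<b\le2a$.
\end{itemize}
All our weights will be regular. Examples are $v(t)=t^\alpha$ with $\alpha<1/p'$, and any $v$ for which $v^p$ is a Muckenhoupt $A_p$ weight. For $p=2$ one may also take $v^2=w$, where $w$ is the weight of a Zen space as in \cite[Section 2]{jpp}, since such a $w$ is nonincreasing and $w(t/2)/w(t)$ is bounded.

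By (V1), $\sigma(0,t)$ grows at most polynomially. Hence $e_k\in Z'$, and each $u\in Z$ has a Laplace transform $\hat u$ on $\CC_+$. The input map is
\[
\BB_\infty u=(b_k\hat u(z_k))_k .
\]
We read it coordinatewise and do not assume admissibility. As in \cite{jpp}, the system is {\em exactly controllable with respect to $Z$} if $\ell^q\subset\BB_\infty(Z)$. Its {\em cost} is
\[
K=\sup_{\|x\|_q\le1}\inf\{\|u\|_Z:\BB_\infty u=x\}.
\]
The following duality is standard.

\begin{proposition}\label{prop:dual}
The system is exactly controllable if and only if $K<\infty$. Moreover, $K$ is the least constant such that
\begin{equation}\label{eq:dual}
\|(a_k/b_k)\|_{q'}\le K\Big\|\sum a_ke_k\Big\|_{Z'}
\end{equation}
for all finite sums. If $F_n=\sum_ka_{n,k}e_k$ are finitely many such sums, and $A_n$ are disjoint sets of indices, then
\begin{equation}\label{eq:signs}
\big\|(a_{n,k}/b_k)_{n,\,k\in A_n}\big\|_{q'}\le K\max_{\eps_n=\pm1}\Big\|\sum\eps_nF_n\Big\|_{Z'}.
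\end{equation}
\end{proposition}

\beginpf
For the first assertion apply the closed graph theorem to the solution map $\ell^q\to Z/\ker\BB_\infty$. The equation $\BB_\infty u=x$ says that $u$ extends the functional $\sum a_ke_k\mapsto\sum a_kx_k/b_k$, so the Hahn--Banach theorem gives the second. For the third, apply (\ref{eq:dual}) to $\sum\eps_nF_n$, multiply the coordinates in $A_n$ by $\eps_n$, and average over the signs.
\endpf

Let $d_k$ be the distance in $Z'$ from $e_k$ to the span of the other $e_j$. Then $1/(|b_k|d_k)$ is the least norm of an input reaching the $k$th unit vector. Put
\[
S_n=\{k:2^n\le|z_k|<2^{n+1}\},\qquad \frac1\nu=\max\Big(0,\frac1p-\frac1q\Big),
\]
and define the {\em Carleson constant} $\Car$ of the system by
\begin{equation}\label{eq:car}
C_n=\left\|\left(\frac1{|b_k|d_k}\right)_{k\in S_n}\right\|_{q'},\qquad \Car=\|(C_n)\|_{\ell^\nu(\ZZ)}.
\end{equation}

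If $p=q=2$ and $v\equiv1$, then $d_k=b_{\infty,k}(2\re z_k)^{-1/2}$. In this case Jacob and Partington \cite{jp06} showed, using the interpolation theory of Shapiro--Shields and McPhail \cite{ss,mcphail}, that exact controllability holds precisely when
\[
\sum_k\frac{(\re z_k)^2}{|b_k|^2b_{\infty,k}^2}\,\delta_{z_k}
\]
is a Carleson measure. In every sector $\Sigma_\theta$ with $\theta<\pi/2$, this says that $\Car<\infty$. Sobolev inputs are treated in \cite[Section 4]{jpp}. The results of \cite{jpp09} cover inputs whose Laplace transforms lie in $H^{p'}(\CC_+)$; the Hausdorff--Young inequality compares that space with $L^p$ in one direction only. The papers \cite{jpp13,kucik,rydhe} on $L^p$ and weighted inputs concern the embedding problem, which corresponds to admissibility.

We shall use two families of functions. Let $\Lambda\subset\Sigma_\theta$ be finite and symmetric, with $\theta<\pi/2$, and put
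\begin{equation}\label{eq:tau}
\Theta(z)=\Theta_\Lambda(z)=\prod_k\frac{z_k-z}{z_k+z},\qquad
\tau(\omega)=\sum_k\frac{2z_k}{z_k^2+\omega^2}.
\end{equation}
By symmetry $\Theta$ is a Blaschke product, and
\[
\Theta(-z)=\frac1{\Theta(z)},\qquad |\Theta'(z_k)|=\frac{b_{\infty,k}}{2\re z_k},\qquad
\Theta(i\omega)=\exp\Big(-i\int_0^\omega\tau\Big).
\]
The real function $\tau$ is called the {\em group delay} of $\Theta$. Write
\[
\FF[G](t)=\frac1{2\pi i}\int_{i\RR}e^{-zt}G(z)\,dz,\qquad \br{z}=\max(|z|,1/|z|).
\]
For an integer $N\ge3$ let $h(z)=z^N(1+z)^{-2N}$. Then $|h(z)|\asymp\br z^{-N}$ when $\re z\ge-|z|/4$. For $r>0$ and $z_k\in\Lambda$, define
\begin{equation}\label{eq:fu}
f_r=\FF\left[\frac{h(z/r)}{\Theta(z)}\right],\qquad
u_k=\FF\left[\frac{z_k}{z_k+z}\,\frac{h(-z/|z_k|)}{\Theta(z)}\right].
\end{equation}
The residue theorem and Fourier inversion show that $u_k$ vanishes for $t<0$, and that
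\[
f_r(t)=-\sum_k\frac{h(z_k/r)}{\Theta'(z_k)}e_k(t)\quad(t>0),\qquad
\hat u_k(z)=\frac{z_k\Theta(z)}{z_k-z}\,h(z/|z_k|).
\]
Consequently, with constants depending only on $N$ and $\theta$,
\begin{gather}
\hat u_k(z_j)=0\quad(j\ne k),\qquad|\hat u_k(z_k)|\asymp b_{\infty,k},\label{eq:uval}\\
|\text{coefficient of $e_k$ in $f_r$}|\asymp r/b_{\infty,k}\qquad(r\le|z_k|<2r).\label{eq:fcoef}
\end{gather}

\section{Controllability for analytic semigroups}\label{sec:3}

We begin with the properties of $\Theta$ that depend on the angle $\pi/6$. In the first two lemmas the points of $\Lambda$ may be repeated.

\begin{lemma}\label{lem:blaschke}
Let $\Lambda\subset\Sigma_{\pi/6}$ be finite, nonempty and symmetric. Then, for $\rho>0$,
\begin{equation}\label{eq:mono}
\tau(\rho)>0>\tau'(\rho),\qquad\frac{\rho\tau'(\rho)}{\tau(\rho)}\ge-4,\qquad-7\le\frac{\rho\tau''(\rho)}{\tau'(\rho)}\le5.
\end{equation}
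If $|z|=\rho$ and $x=\re z$, then
\begin{align}
-\log|\Theta(z)|&\ge x\tau(\rho)&&(0\le x\le\rho),\label{eq:low}\\
-\log|\Theta(z)|&\le x\tau(\rho)+3x^3|\tau'(\rho)|/\rho&&(0\le x\le\rho/4).\label{eq:up}
\end{align}
\end{lemma}

\beginpf
The assertions are preserved by unions and dilations, and a real point contributes half as much as a double one. So we may suppose that $\Lambda$ is the pair $e^{\pm i\phi}$, where $0\le\phi\le\pi/6$. Set $\gamma=\cos\phi$, $\eta=4\gamma^2-3\in[0,1]$, and
\[
P=4\gamma(1+\rho^2),\qquad Q=1+(1+\eta)\rho^2+\rho^4,\qquad H=\eta+2\rho^2+\rho^4.
\]
Then $\tau=P/Q$ and $\tau'=-8\gamma\rho H/Q^2$. Since $P,Q,H$ have nonnegative coefficients, logarithmic differentiation gives (\ref{eq:mono}).

By continuity we may now fix $\rho\ne1$. As $|z^2\pm2\gamma z+1|^2=Q+4x^2\pm Px$, the quantity $-\log|\Theta(z)|-x\tau(\rho)$ equals
\[
G(x)=\frac12\log\frac{Q+4x^2+Px}{Q+4x^2-Px}-\frac{Px}Q .
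\]
Here $G(0)=0$ and
\[
G'(x)=\frac{Px^2(P^2-12Q-16x^2)}{Q\big((Q+4x^2)^2-P^2x^2\big)}.
\]
On $[0,\rho]$ the denominator is positive, so $G'$ can change sign only from positive to negative. Thus (\ref{eq:low}) follows once $G(\rho)\ge0$. With $\zeta=2\gamma\rho/(1+\rho^2)<1$, we have
\[
G(\rho)=\log\frac{1+\zeta}{1-\zeta}-\frac{2\zeta}{1-\zeta^2\tan^2\phi}
\ge2\sum_{j\ge0}\Big(\frac1{2j+1}-\frac1{3^j}\Big)\zeta^{2j+1}\ge0.
\]

Finally,
\[
P^2-12Q=4\eta+(12-4\eta)\rho^2+4\eta\rho^4\le6H,\qquad Q\ge\tfrac34(1+\rho^2)^2.
\]
Hence $P/Q\le16\gamma/3$, and $Px\le2Q/3$ if $x\le\rho/4$. For such $x$,
\[
G'(x)\le\frac{54}5\,\frac{PHx^2}{Q^3}\le\frac{36}5\,\frac{x^2|\tau'(\rho)|}\rho,
\]
and integration gives (\ref{eq:up}).
\endpf

For a symmetric Blaschke sequence in $\Sigma_{\pi/6}$, the series for $\tau$ in (\ref{eq:tau}) and its derivative converge locally uniformly on $(0,\infty)$. Define
\begin{equation}\label{eq:W}
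\psi(r)=\frac1r+\tau(r),\qquad W(r)=1+r^2|\tau'(r)|,\qquad I(r)=(\psi(2r),\psi(r)].
\end{equation}
The function $\psi$ decreases from $\infty$ to $0$. We shall see that the modes of size $r$ can be controlled by inputs concentrated near the time interval $I(r)$.

Put $\Delta(r)=r|\psi'(r)|=W(r)/r$. By (\ref{eq:mono}), $\psi(r)\le16\psi(2r)$ and
\begin{equation}\label{eq:doub}
X(s)\le\br{s/r}^7X(r)\qquad\text{for }X=|\psi'|,\ \Delta,\ W.
\end{equation}
It follows that $|I(r)|\asymp\Delta(r)$ and
\begin{equation}\label{eq:psi}
2^{-8}\,\frac{|r-s|}{r+s}\le\frac{|\psi(r)-\psi(s)|}{\Delta(r)}\le\br{s/r}^7.
\end{equation}
For the lower bound, integrate $|\psi'|$ from $r$ towards $s$ over a length $r|r-s|/(2r+2s)$.

The next lemma is the main estimate. The device of estimating an exponential sum by moving the contour in an integral of $e^{-zt}/\Theta(z)$ was used by Newman \cite{newman}. Here the contour depends on $t$.

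\begin{lemma}\label{lem:contour}
Let $\Lambda$ be as in Lemma \ref{lem:blaschke}, let $r>0$, let $M\ge1$ be an integer, and put $N=7M+6$. Suppose that $g$ is rational and
\begin{equation}\label{eq:g}
|g(z)|\le\br{z/r}^{-N}
\end{equation}
whenever $|\re z|\le|z|/4$. Then the following hold, with constants depending only on $M$.
\begin{enumerate}
\item For all $t\in\RR$,
\[
|\FF[g/\Theta](t)|\lesssim\frac r{W(r)^{1/2}}\left(1+\frac{|t-\psi(r)|}{\Delta(r)}\right)^{-M}.
\]
\item Suppose also that $g/\Theta$ has no pole in the left half-plane, and that (\ref{eq:g}) holds when $\re z\le0$ and $\br{z/r}\ge2$. Then, for all $s>0$,
\[
|\FF[g/\Theta](\psi(s))|\lesssim\frac r{W(r)^{1/2}}\,\br{s/r}^{-M}.
\]
\end{enumerate}
\end{lemma}

\beginpf
If $t>0$, write $t=\psi(s)$ and $\kappa(\rho)=(\rho-s)/(\rho+s)$. If $t\le0$, take $s=\infty$ and $\kappa\equiv-1$. Put
\[
y(\rho)=|t-\psi(\rho)|/\Delta(\rho),\qquad Y(\rho)=\rho W(\rho)^{-1/2}.
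\]
By (\ref{eq:doub}) and (\ref{eq:psi}),
\begin{equation}\label{eq:y}
\begin{gathered}
y(\rho)\ge2^{-8}|\kappa(\rho)|,\qquad Y(\rho)\le\br{\rho/r}^5Y(r),\\
1+y(r)\le2\br{\rho/r}^7(1+y(\rho)).
\end{gathered}
\end{equation}
Let $\eps=1/40$. Move the path of integration to the curve whose upper and lower halves are given by
\[
|z|=\rho,\qquad x=\re z=\eps\rho\kappa(\rho)\qquad(0<\rho<\infty).
\]
This is legitimate: in the region swept out, $g/\Theta$ is analytic and $O(|z|^{-N})$, and $|e^{-zt}|\le1$ for large $|z|$. On the curve, $|dz|\lesssim d\rho$.

At any point with $|z|=\rho<s$ and $x=\re z\le0$, inequality (\ref{eq:low}) applied to $-z$ gives
\begin{equation}\label{eq:left}
\log|e^{-zt}/\Theta(z)|\le|x|(t-\tau(\rho))\le1-|x|(\psi(\rho)-t).
\end{equation}
At a point of the curve with $\rho>s$, we have
\[
3x^2|\tau'(\rho)|/\rho\le3\eps^2\kappa(\rho)\Delta(\rho)\le\tfrac12(t-\psi(\rho)),
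\]
so (\ref{eq:up}) gives $\log|e^{-zt}/\Theta(z)|\le-\frac12x(t-\psi(\rho))$. Thus, on the whole curve,
\begin{equation}\label{eq:exp}
|e^{-zt}/\Theta(z)|\lesssim\exp\big(-\tfrac\eps2|\kappa(\rho)|\,W(\rho)\,y(\rho)\big).
\end{equation}

For $s/2\le\rho\le2s$, the right-hand side is at most $\exp(-cW(s)(\rho-s)^2/s^2)$, with $c>0$ absolute. This part of the curve, which is absent if $t\le0$, contributes at most a constant times
\begin{equation}\label{eq:mid}
\br{s/r}^{-N}Y(s)\le\br{s/r}^{5-N}Y(r).
\end{equation}
Since $y(s)=0$, this is $O(Y(r)(1+y(r))^{-M})$ by (\ref{eq:y}). Elsewhere $|\kappa|\ge1/3$ and $y\gtrsim1$, so (\ref{eq:exp}) is $O(W(\rho)^{-1/2}(1+y(\rho))^{-M})$. By (\ref{eq:y}), the contribution is at most a constant times
\[
Y(r)(1+y(r))^{-M}\int_0^\infty\br{\rho/r}^{5+7M-N}\,\frac{d\rho}\rho .
\]
This proves Part 1.

For $r\le s\le4r$, Part 2 follows from Part 1. For other $s$, replace the portion $\rho<s/2$ of the curve by the arc $|z|=s/2$, $\re z\le-\eps s/6$. On this arc (\ref{eq:g}) holds, and (\ref{eq:left}) and (\ref{eq:psi}) give $|e^{-zt}/\Theta(z)|\lesssim e^{-cW(s)}$. So the arc and the middle part are both bounded as in (\ref{eq:mid}).

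For $\rho>2s$, the number $W(\rho)y(\rho)=\rho(\psi(s)-\psi(\rho))$ is at least $cW(\rho)$. It is also at least $\rho/s-1$, because $\tau$ decreases. Hence (\ref{eq:exp}) is $O(W(\rho)^{-1/2}(s/\rho)^M)$. Since $s/\rho\le\br{\rho/r}/\br{s/r}$, this part contributes at most a constant times
\[
Y(r)\br{s/r}^{-M}\int_0^\infty\br{\rho/r}^{5+M-N}\,\frac{d\rho}\rho,
\]
and Part 2 follows.
\endpf

We can now solve the weighted interpolation problem $b_k\hat u(z_k)=x_k$.

\begin{theorem}\label{thm:interp}
Let $\Lambda$ be a symmetric Blaschke sequence in $\Sigma_{\pi/6}$, and let $v$ be regular. Then
\[
K\asymp\Car\qquad\text{and}\qquad
d_k\asymp\tilde d_k:=b_{\infty,k}\,\frac{\sigma(I(|z_k|))^{1/p'}}{W(|z_k|)^{1/2}},
\]
with constants depending only on $p$ and $C_v$.
\end{theorem}

\beginpf
Exhaust $\Lambda$ by finite symmetric sets. The corresponding distances decrease to $d_k$, so the Carleson constants increase to $\Car$. The costs increase to $K$ by (\ref{eq:dual}), and the expressions defining $\tilde d_k$ converge. We may therefore assume that $\Lambda$ is finite.

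The intervals $I_n=I(2^n)$, $n\in\ZZ$, partition $(0,\infty)$, and neighbouring ones have comparable lengths. By (V1),
\[
\sigma(I_{n+1})\asymp\sigma(I_n),\qquad\sigma(I(|z_k|))\asymp\sigma(I_n)\quad(k\in S_n).
\]
The endpoints of $I_n$ have ratio at most $16$. Cutting $I_n$ into $15$ equal pieces and using (V1), (V2) and H\"older's inequality, we get
\begin{equation}\label{eq:Ap}
\|\chi_{I_n}\|_Z\,\sigma(I_n)^{1/p'}\asymp|I_n|\asymp2^{-n}W(2^n).
\end{equation}
Hence there is an integer $D\ge0$, depending only on $p$ and $C_v$, such that
\begin{equation}\label{eq:D}
\|\chi_{I_m}\|_Z\le2^{D|m-n|}\|\chi_{I_n}\|_Z,\qquad\sigma(2^jI_n)\le2^{jD}\sigma(I_n)\quad(j\ge0).
\end{equation}
Here $2^jI_n$ is the concentric dilate, intersected with $(0,\infty)$. Take $M=D+1$ and $N=7M+6$ in (\ref{eq:fu}).

We first construct inputs. Let $w_k=u_k/\hat u_k(z_k)$, so that $(w_k)$ is biorthogonal to $(e_k)$. A fixed multiple of $g(z)=z_kh(-z/|z_k|)/(z_k+z)$ satisfies the hypotheses of Part 2 of Lemma \ref{lem:contour} with $r=|z_k|$, since the pole at $-z_k$ is cancelled by a zero of $1/\Theta$. By (\ref{eq:uval}), (\ref{eq:Ap}) and (\ref{eq:D}), for $k\in S_n$ and $t\in I_m$,
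\begin{equation}\label{eq:w}
\tilde d_k|w_k(t)|\lesssim\frac{2^n\sigma(I_n)^{1/p'}}{W(2^n)}\,2^{-M|m-n|}\lesssim\frac{2^{-|m-n|}}{\|\chi_{I_m}\|_Z}.
\end{equation}
In particular, $d_k\ge1/\|w_k\|_Z\gtrsim\tilde d_k$.

Next we construct exponential sums. Put
\[
F_n=2^{-n}W(2^n)^{1/2}\sigma(I_n)^{-1/p'}f_{2^n}=\sum_ka_{n,k}e_k\qquad\text{on }(0,\infty).
\]
By (\ref{eq:fcoef}), $|a_{n,k}|\asymp1/\tilde d_k$ for $k\in S_n$. Part 1 of Lemma \ref{lem:contour} gives
\[
|F_n|\lesssim\sigma(I_n)^{-1/p'}\sum_{j\ge0}2^{-jM}\chi_{2^jI_n}.
\]
We sum these bounds by a familiar duality argument (cf.\ \cite{boj}). The uncentred maximal operator $\mathcal M_\sigma$ of the measure $\sigma$ is bounded on $L^p(\sigma)$. For $\varphi\ge0$, (\ref{eq:D}) gives
\[
\int|F_n|\varphi\,d\sigma\lesssim\sigma(I_n)^{1/p}\inf_{I_n}\mathcal M_\sigma\varphi
\le\|\chi_{I_n}\mathcal M_\sigma\varphi\|_{L^p(\sigma)}.
\]
As the $I_n$ are disjoint, H\"older's inequality and duality yield
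\begin{equation}\label{eq:F}
\Big\|\sum c_nF_n\Big\|_{Z'}\lesssim\|(c_n)\|_{p'}
\end{equation}
for finite sums. In particular, $d_k\le\|F_n\|_{Z'}/|a_{n,k}|\lesssim\tilde d_k$ for $k\in S_n$. Thus $d_k\asymp\tilde d_k$.

Applying (\ref{eq:signs}) to the sums $c_nF_n$ and the sets $S_n$, and using (\ref{eq:F}), we obtain
\[
\|(c_nC_n)\|_{q'}\lesssim K\|(c_n)\|_{p'}.
\]
Multiplication by $(C_n)$ from $\ell^{p'}$ to $\ell^{q'}$ has norm $\|(C_n)\|_\nu$, so $\Car\lesssim K$.

Conversely, let $x\in\ell^q$ and $\xi_n=\|(x_k)_{k\in S_n}\|_q$. The input $u=\sum x_kw_k/b_k$ satisfies $\BB_\infty u=x$. By (\ref{eq:w}) and H\"older's inequality,
\[
\|u\chi_{I_m}\|_Z\lesssim\sum_n2^{-|m-n|}C_n\xi_n .
\]
Taking $\ell^p$ norms in $m$ gives $\|u\|_Z\lesssim\|(C_n\xi_n)\|_p\le\Car\|x\|_q$. Hence $K\lesssim\Car$.
\endpf

In terms of the system, the result reads as follows.

\begin{theorem}\label{thm:control}
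Let $1<p\le\infty$ and $1\le q<\infty$, and let $v$ be regular. Suppose that $A$ is diagonal on $\ell^q$ with eigenvalues $-z_k$, where $(z_k)$ is a symmetric Blaschke sequence of distinct points of $\Sigma_{\pi/6}$, and that all $b_k$ are nonzero. Let $W$ and $I$ be given by (\ref{eq:tau}) and (\ref{eq:W}). The following conditions are equivalent.
\begin{enumerate}
\item System (\ref{eq:sys}) is exactly controllable with respect to $Z$.
\item The Carleson constant $\Car$ in (\ref{eq:car}) is finite.
\item With $1/\nu=\max(0,1/p-1/q)$, the sequence
\[
\left\|\left(\frac{W(|z_k|)^{1/2}}{|b_k|\,b_{\infty,k}\,\sigma(I(|z_k|))^{1/p'}}\right)_{k\in S_n}\right\|_{q'},\qquad n\in\ZZ,
\]
belongs to $\ell^\nu(\ZZ)$.
\end{enumerate}
When $v\equiv1$ and $1<q\le p<\infty$, a further equivalent condition is:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\sup_{r>0}r^{-q'/p}\mu\{|z|<r\}<\infty$, where
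\[
\mu=\sum_k\left(\frac{|z_k|\,W(|z_k|)^{1/p-1/2}}{|b_k|\,b_{\infty,k}}\right)^{q'}\delta_{z_k}.
\]
\end{enumerate}
\end{theorem}

\beginpf
The first three conditions are equivalent by Proposition \ref{prop:dual} and Theorem \ref{thm:interp}. If $v\equiv1$, then $\sigma(I(r))\asymp W(r)/r$, so $\mu\{2^n\le|z|<2^{n+1}\}\asymp2^{nq'/p}C_n^{q'}$. Summing a geometric series gives the last equivalence.
\endpf

\begin{remark}\rm
For $p=q=2$, Condition 4 is the condition of \cite{jp06,mcphail}. The factor $W^{1/p-1/2}$ does not occur in the Hardy space theory. The same exponent is known from the $\ell^p$ norms, $p<4$, of the coefficients of powers of a single Blaschke factor \cite{sz}. For real exponents the distances $d_k$ belong to the theory of M\"untz systems; see \cite{be} for classical estimates and \cite{zikkos} for lower bounds in weighted spaces.
\end{remark}

\begin{remark}\rm
Since the $b_k$ are arbitrary, two related problems are included. For the inclusion $e^{t_0A}\ell^q\subset\BB_\infty(Z)$, which arises in null controllability, replace $b_k$ by $b_ke^{z_kt_0}$. For smoother inputs, with $\hat u=(1+z)^{-\beta}\hat u_0$, $u_0\in Z$ and $\beta>0$, replace $b_k$ by $b_k(1+z_k)^{-\beta}$.
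\end{remark}

\begin{example}\rm
The nonconstant modes of the heat equation on $[0,1]$ with Neumann control at one end give $z_k=\pi^2k^2$ and, after normalisation, $b_k=1$ for $k\ge1$ (see \cite[Section 3]{jpp}). Here
\[
b_{\infty,k}=\frac{\pi k}{\sinh\pi k},\qquad W(z_k)\asymp k,\qquad\psi(z_k)\asymp|I(z_k)|\asymp\frac1k .
\]
For $v(t)=t^\alpha$ with $\alpha<1/p'$, we get $d_k\asymp k^{\alpha+1/2-1/p'}e^{-\pi k}$. Apply Theorem \ref{thm:control} with $k^ae^{\pi k}$ in place of $b_k$. It shows that $\BB_\infty(Z)$ contains every $x$ with $(k^ae^{\pi k}x_k)\in\ell^q$ if and only if
\[
a\ge\frac32-\frac1p-\frac1q-\alpha,
\]
with strict inequality required when $q>p$.
\end{example}

\section{Controllability in wider sectors}\label{sec:4}

The group delay of the pair $e^{\pm i\theta}$ ceases to be monotone when $\theta>\pi/6$. This threshold is classical in filter design: it is the pole angle of Thomson's second-order filter with maximally flat delay \cite{thomson}. We now show that the Carleson criterion itself breaks down there. Throughout this section $v\equiv1$, and $\Car$ is defined by (\ref{eq:car}) using the true distances $d_k$.

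\begin{theorem}\label{thm:sharp}
Let $\pi/6<\theta<\pi/2$, let $1<p\le\infty$ with $p\ne2$, and let $\min(p,2)<q<\infty$. There are a symmetric Blaschke sequence $\Lambda\subset\Sigma_\theta$ of distinct points and positive numbers $b_k$ such that:
\begin{enumerate}
\item if $p<2$, the system is exactly controllable with respect to $L^p(0,\infty)$, but $\Car=\infty$;
\item if $p>2$, then $\Car<\infty$, but the system is not exactly controllable with respect to $L^p(0,\infty)$.
\end{enumerate}
\end{theorem}

The rays $\arg z=\pm\theta$ carry very dense sets whose Blaschke products are almost pure delays. Deleting points from such a set has the effect of dividing by Blaschke factors. This will let us make the inputs for many different scales occupy the same interval of time.

Fix $\theta$, put $\gamma=\cos\theta$, and write
\[
E(z)=\frac{z^2-2\gamma z+1}{z^2+2\gamma z+1},\qquad E(i\omega)=e^{-i\vartheta(\omega)},\qquad
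\vartheta(\omega)=4\re\arctan(\omega e^{-i\theta}).
\]
The function $\vartheta$ is odd and bounded. Its derivative is a bounded even rational function, with $\vartheta'(0)=4\gamma$, and is $O(\omega^{-2})$ at infinity.

Call a sequence of smooth unimodular functions $V_m$ on $\RR$ {\em negligible} if $V_m\to1$ and $V_m'\to0$ pointwise on $\RR\setminus\{0\}$, and $|V_m'(\omega)|\le C\br\omega^2$ with $C$ independent of $m$. Finite products and conjugates of negligible sequences are negligible.

\begin{lemma}\label{lem:delay}
Let $a_1,\dots,a_l>0$, with repetitions allowed. There are finite symmetric sets $\Gamma_m$ of distinct points on the rays $\arg z=\pm\theta$, and real numbers $c_m$, such that the sequence
\[
e^{ic_m\omega}\,\Theta_{\Gamma_m}(i\omega)\prod_{j=1}^lE(i\omega/a_j)
\]
is negligible.
\end{lemma}

\beginpf
Let $\beta=\pi/(2\theta)$. Our assumption on $\theta$ says exactly that $1<\beta<3$. Hence
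\[
\int_0^\infty(\arctan(\zeta y)-\zeta y)\,y^{-\beta-1}\,dy
\]
converges and is analytic for $\re\zeta>0$. By scaling, it is a real multiple of $\zeta^\beta$. Since $\cos\beta\theta=0$, taking real parts at $\zeta=e^{-i\theta}$ gives
\begin{equation}\label{eq:null}
\int_0^\infty\big(\vartheta(\omega/\rho)-4\gamma\omega/\rho\big)\,d(\rho^\beta)=0\qquad(\omega>0).
\end{equation}

Suppose first that $l=0$. Choose integers $k_m$ so large that $R=(k_m/m)^{1/\beta}$ satisfies $mR^{\beta-3}\to0$. Let $\Gamma_m$ consist of the points $\rho_ke^{\pm i\theta}$, where $m\rho_k^\beta=k-\frac12$ and $1\le k\le k_m$. On $[0,R]$ the counting function of the $\rho_k$ is $m\rho^\beta+\varsigma(m\rho^\beta)$, where $\varsigma(x)=\lfloor x+\frac12\rfloor-x$ is periodic, has mean zero and vanishes at the integers.

Put $c_m=4\gamma m\int_0^R\rho^{-1}d(\rho^\beta)$. For $\omega>0$, integration by parts and (\ref{eq:null}) give
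\begin{align*}
\sum_k\vartheta(\omega/\rho_k)-c_m\omega
={}&-m\int_R^\infty\big(\vartheta(\omega/\rho)-4\gamma\omega/\rho\big)\,d(\rho^\beta)\\
&+\int_0^R\varsigma(m\rho^\beta)\,\vartheta'(\omega/\rho)\,\frac{\omega\,d\rho}{\rho^2}.
\end{align*}
Since $|\vartheta'(y)-4\gamma|\lesssim y^2$, the first term is $O(mR^{\beta-3}\omega^3)$ and its derivative is $O(mR^{\beta-3}\omega^2)$. Both $\vartheta'(y)$ and $y\vartheta''(y)$ are integrable. So the derivative of the second term is $O(1/\omega)$, uniformly in $m$. Moreover, that term and its derivative tend to zero pointwise, by the Riemann--Lebesgue lemma for bounded periodic functions of mean zero, applied in the variable $\rho^\beta$. Oddness takes care of $\omega<0$, and the case $l=0$ follows.

In general, the $\rho_k$ become dense in $(0,\infty)$ as $m\to\infty$. We can therefore delete $l$ distinct pairs from $\Gamma_m$ whose radii $a_{j,m}$ tend to $a_j$. Each sequence $E(i\omega/a_j)/E(i\omega/a_{j,m})$ is negligible, which proves the lemma.
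\endpf

From now on $M=1$ and $N=13$. Write $\|f\|_*=\|(1+|t|)f\|_{L^2(\RR)}$. Up to a constant, this norm dominates the $L^a(\RR)$ norms for $1\le a\le2$.

\begin{lemma}\label{lem:model}
For each $J\ge1$ there are positive integers $r_j,n_j$, $1\le j\le J$, with $r_{j+1}\ge4r_j$, having the following property. Put $a_j=2\gamma n_j$ and
\[
U(z)=\prod_{j=1}^J\left(\frac{r_j-z}{r_j+z}\right)^{r_j}E(z/a_j)^{-n_j}.
\]
For each of the choices $g(z)=h(z)$ and $g(z)=h(-z)/(1+z)$, the functions $G_j(z)=r_j^{-1/2}g(z/r_j)/U(z)$ satisfy
\begin{equation}\label{eq:model}
\|\FF[G_j]\|_\infty\lesssim1,\qquad\Big\|\sum_jx_j\FF[G_j]\Big\|_*\lesssim\|x\|_2\quad(x\in\CC^J),
\end{equation}
with constants depending only on $\theta$.
\end{lemma}

\beginpf
We choose $r_1,a_1,r_2,a_2,\dots$ in turn, each at least twice its predecessor. The group delay of $U$ is
\[
\sum_j\left(\frac2{1+(\omega/r_j)^2}-\frac{\vartheta'(\omega/a_j)}{2\gamma}\right).
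\]
The first term in the bracket differs from $2\chi_{\{|\omega|<r_j\}}$ by $O(\br{\omega/r_j}^{-2})$, and the second differs from $2\chi_{\{|\omega|<a_j\}}$ by $O(\br{\omega/a_j}^{-2})$. The intervals $[r_j,a_j)$ are disjoint and the errors have bounded sum. Thus $|U'|\lesssim1$ on $i\RR$, and
\[
|G_j(i\omega)|+|G_j'(i\omega)|\lesssim r_j^{-1/2}\br{\omega/r_j}^{-2}.
\]
As $\sum_j\br{\omega/r_j}^{-2}\lesssim1$, the Cauchy--Schwarz inequality and Plancherel's theorem give the second estimate in (\ref{eq:model}).

For the first estimate we make the parameters grow fast enough. Let $\Theta_j=((r_j-z)/(r_j+z))^{r_j}$. For this Blaschke product $W(r_j)=1+r_j$, so Part 1 of Lemma \ref{lem:contour} gives
\[
\|\FF[r_j^{-1/2}g(z/r_j)/\Theta_j]\|_\infty\lesssim1.
\]
The product of the factors of $U$ chosen before $r_j$ is $\pm1+O(1/|\omega|)$ on $i\RR$, with a constant independent of $r_j$. Inserting it changes the last norm by $O(r_j^{-1/2})$, which is at most $1$ if $r_j$ is large.

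Each later factor of $U$ tends pointwise to $e^{\pm2i\omega}$ as its parameter tends to infinity. By dominated convergence, inserting it changes each function already constructed by a translation and a uniformly small error. Choose each parameter so that these finitely many errors are at most $1/J$. The first estimate follows.
\endpf

\noindent{\bf Proof of Theorem \ref{thm:sharp}:\quad}
We first construct finite systems. Fix $J$ and take $U$ from Lemma \ref{lem:model}. Apply Lemma \ref{lem:delay} to the numbers $a_j$, each repeated $n_j$ times. For each $j$, add to $\Gamma_m$ the point $r_j$ and $r_j-1$ further distinct real points tending to $r_j$ as $m\to\infty$. The resulting sets $\Lambda_m\subset\Sigma_\theta$ satisfy
\[
e^{ic_m\omega}\Theta_{\Lambda_m}(i\omega)=U(i\omega)V_m(\omega)
\]
with $(V_m)$ negligible. Number their points so that $z_j=r_j$ for $j\le J$.

By dominated convergence, $G_j(i\omega)\overline{V_m(\omega)}\to G_j(i\omega)$ in $L^1(\RR)$ and in the Sobolev space $W^{1,2}(\RR)$. The Fourier transforms therefore converge uniformly and in $\|\cdot\|_*$. Up to translation by $c_m$, these transforms are, for the two choices of $g$,
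\[
F_j=r_j^{-1/2}f_{r_j}\qquad\text{and}\qquad w_j=r_j^{-1/2}u_j,
\]
where $f_{r_j}$ and $u_j$ are given by (\ref{eq:fu}) for $\Lambda_m$. Fix $m$ so large that all the errors are at most $1/J$. Then (\ref{eq:model}) gives, with constants independent of $J$,
\begin{align}
\|F_j\|_a+\|w_j\|_a&\lesssim1&&(1\le a\le\infty),\label{eq:one}\\
\Big\|\sum x_jF_j\Big\|_a+\Big\|\sum x_jw_j\Big\|_a&\lesssim\|x\|_2&&(1\le a\le2).\label{eq:two}
\end{align}

For $j\le J$ put $b_j=r_j^{1/2}/b_{\infty,j}$. By (\ref{eq:uval}) and (\ref{eq:fcoef}), $\hat w_j$ vanishes at every $z_k\ne z_j$, we have $|\hat w_j(z_j)|\asymp1/b_j$, and the coefficient of $e_j$ in $F_j$ has modulus comparable to $b_j$. Thus (\ref{eq:one}) gives $b_jd_j\asymp1$. Choose the remaining $b_k$ so large that $\sum_{k>J}1/(b_kd_k)\le1$. Since the indices $1,\dots,J$ lie in different sets $S_n$,
\[
\Car\asymp J^{\max(0,1/p-1/q)}.
\]

If $p<2$, use the $w_j$ to reach the first $J$ coordinates of a state, and the biorthogonal inputs of norm $1/d_k$ for the others. By (\ref{eq:two}),
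\[
K\lesssim J^{\max(0,1/2-1/q)},
\]
so $K/\Car\to0$ as $J\to\infty$, because $q>p$. If $p>2$, then (\ref{eq:signs}), together with (\ref{eq:two}) for $a=p'$, gives $J^{1/q'}\lesssim KJ^{1/2}$. Hence
\[
K\gtrsim J^{1/2-1/q},
\]
so $K/\Car\to\infty$, because $q>2$.

It remains to combine these systems into one. Multiplying all the $b_k$ by a constant divides both $K$ and $\Car$ by that constant. We can therefore choose finite systems $(\Lambda^i,b^i)$, $i\ge1$, for which the smaller of $K_i$ and $\Car_i$ is at most $2^{-i}$ and the larger tends to infinity. The smaller is $K_i$ if $p<2$, and $\Car_i$ if $p>2$. Neither number changes when the system is replaced by $(R_i\Lambda^i,R_i^{1/p'}b^i)$, where $R_i$ is a power of $2$.

Let $X_i\subset L^{p'}(0,\infty)$ be the span of the exponentials of the dilated system. Each $X_i$ is finite-dimensional and $p'<\infty$. So, if the $R_i$ grow fast enough, there are disjoint intervals $H_i$ such that
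\[
\|f-f\chi_{H_i}\|_{p'}\le4^{-i}\|f\|_{p'}\qquad(f\in X_i).
\]
We may also arrange that the sets $R_i\Lambda^i$ are disjoint and that their union is a Blaschke sequence. For finite sums with $f_i\in X_i$,
\[
\Big\|\sum f_i\Big\|_{p'}\ge\Big(\frac34-\frac13\Big)\max_i\|f_i\|_{p'}\ge\frac13\max_i\|f_i\|_{p'}.
\]
Passing to the union therefore reduces each $d_k$ by a factor of at most $3$. By (\ref{eq:car}) and (\ref{eq:dual}), the combined system satisfies
\[
\sup_i\Car_i\le\Car\le3\sum_i\Car_i,\qquad\sup_iK_i\le K\le3\sum_iK_i .
\]
Proposition \ref{prop:dual} now gives both assertions.
\endpf

\begin{remark}\rm
If $p<\infty$, taking the $R_i$ larger still gives $\sum|b_k/z_k|<\infty$. The control operators in Theorem \ref{thm:sharp} then take values in the usual extrapolation space, as is assumed in \cite{jpp}.
\end{remark}

We have not treated spectra without conjugation symmetry, or the range $q\le\min(p,2)$ in sectors wider than $\Sigma_{\pi/6}$.

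\begin{thebibliography}{99}

\bibitem{boj}
B. Bojarski, Remarks on Sobolev imbedding inequalities. {\em Complex analysis, Joensuu 1987}, 52--68, Lecture Notes in Math., 1351, Springer, Berlin, 1988.

\bibitem{be}
P. Borwein and T. Erd\'elyi, {\em Polynomials and polynomial inequalities}. Graduate Texts in Mathematics, 161. Springer, New York, 1995.

\bibitem{jp06}
B. Jacob and J.R. Partington, On controllability of diagonal systems with one-dimensional input space. {\em Systems Control Lett.} 55 (2006), 321--328.

\bibitem{jpp09}
B. Jacob, J.R. Partington and S. Pott, Tangential interpolation in weighted vector-valued $H^p$ spaces, with applications. {\em Complex Anal. Oper. Theory} 3 (2009), 697--727.

\bibitem{jpp13}
B. Jacob, J.R. Partington and S. Pott, On Laplace--Carleson embedding theorems. arXiv:1201.1021.

\bibitem{jpp}
B. Jacob, J.R. Partington and S. Pott, Applications of Laplace--Carleson embeddings to admissibility and controllability. arXiv:1203.2666.

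\bibitem{kucik}
A. Kucik, Laplace--Carleson embeddings and weighted infinite-time admissibility. arXiv:1606.05479.

\bibitem{mcphail}
J.D. McPhail, A weighted interpolation problem for analytic functions. {\em Studia Math.} 96 (1990), 105--116.

\bibitem{newman}
D.J. Newman, Derivative bounds for M\"untz polynomials. {\em J. Approx. Theory} 18 (1976), 360--362.

\bibitem{rydhe}
E. Rydhe, On Laplace--Carleson embeddings, and $L^p$-mapping properties of the Fourier transform. arXiv:1907.11583.

\bibitem{ss}
H.S. Shapiro and A.L. Shields, On some interpolation problems for analytic functions. {\em Amer. J. Math.} 83 (1961), 513--532.

\bibitem{sz}
O. Szehr and R. Zarouf, $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. {\em J. Anal. Math.} 140 (2020), 1--30.

\bibitem{thomson}
W.E. Thomson, Delay networks having maximally flat frequency characteristics. {\em Proc. IEE, Part III} 96 (1949), 487--490.

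\bibitem{zikkos}
E. Zikkos, Approximation and structural properties of M\"untz systems in weighted $L^p$ spaces over sets of positive measure: Markushevich bases, hereditary completeness, and moment problems. arXiv:2509.03434.

\end{thebibliography}
\end{document}
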